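# Bump Width and the SETH-Optimal Exponent of Exact Inference Over Repeated Insertion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The probability that a ranking drawn from a Repeated Insertion Model (RIM) on $m$ items respects a given poset can be computed with $O(m^{\mathsf{cw}+2})$ operations, where $\mathsf{cw}$ is the cover width. We determine how far this bound can be improved for each poset separately. To a poset with a reference order on its items we assign a *bump width* $w$. It never exceeds the cover width, and can be 1 when the cover width is arbitrarily large. For a nontrivial poset on $k$ items, we give an algorithm that uses $k^{O(w)}m^{w+1}$ arithmetic operations.

Our lower bounds allow arbitrary insertion probabilities and any number of items outside the poset. Under the Strong Exponential Time Hypothesis (SETH), the exponent $w+1$ is optimal for *every* fixed nontrivial poset and reference order. Under the Exponential Time Hypothesis (ETH), a class of posets with reference orders admits polynomial-time exact inference if and only if its bump width is bounded.

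## Introduction

Preference data is usually incomplete: a voter or a customer compares a few alternatives and says nothing about the rest. To reason about such an observation under a statistical model, one needs the probability that a random ranking of all the alternatives extends a given partially ordered set (poset). The Repeated Insertion Model (Doignon, Pekeč, and Regenwetter 2004) is a standard setting for this task, and includes the model of Mallows (1957). The task is #P-hard in general, since for the uniform distribution it amounts to counting linear extensions (Brightwell and Winkler 1991).

Kenig et al. (2018) showed that the difficulty depends on how the poset is arranged along the reference ranking of the model. Their algorithm, RIMDP, takes $O(m^{\mathsf{cw}+2})$ operations, and they asked whether inference is fixed-parameter tractable in the cover width $\mathsf{cw}$. Work on preference databases has produced further exact solvers. That of Cohen et al. (2018) handles label patterns with $k$ nodes in $O(2^km^k)$ operations. Ping, Stoyanovich, and Kimelfeld (2020) accelerate special queries by storing only the extreme positions of groups of items. These upper bounds do not tell us which posets are inherently expensive.

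In this paper we answer that question for general RIMs. The answer is in the spirit of the classification of constraint satisfaction problems by treewidth (Grohe 2007; Marx 2010), and it gives the exact exponent for each individual structure.

**Contributions.** (1) We define the bump width $w$ and, for $w\ge1$, compute the probability of a $k$-item poset with $k^{O(w)}m^{w+1}$ arithmetic operations. (2) For every fixed poset and reference order with $w\ge 1$, we show that the exponent $w+1$ cannot be lowered under SETH. We also show, unconditionally, that a dynamic program that follows the insertion process and is linear in its table needs $\Omega(m^w)$ entries. (3) Under ETH, we show that bounded bump width characterizes the tractable classes. The algorithm applies to every RIM. The lower bounds choose the insertion probabilities and add unconstrained items, so they make no claim about the Mallows model.

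Several of our tools are borrowed. Bumps are classical in order theory (Fishburn and Gehrlein 1986). Shrinking a table through linear dependencies is the idea of the rank-based approach (Bodlaender et al. 2015). Our signatures resemble the extreme positions of Ping et al., and we count them much as Belmonte and Vatshelle (2013) count neighborhoods across a cut. The unconditional bound uses the rank method of Nisan (1991). The reduction starts from orthogonal vectors (Williams 2005; Pătraşcu and Williams 2010) and removes negative weights by modular arithmetic (Valiant 1979). Counting modulo primes also underlies earlier hardness proofs for linear extensions (Brightwell and Winkler 1991; Dittmer and Pak 2020).

## Preliminaries

We write $[i,j]$ for the set of integers from $i$ to $j$.

**Orders and rankings.** In a poset $(A,\succ)$, the relation $a\succ b$ says that $a$ is preferred to $b$. It is a *cover* if no $c$ satisfies $a\succ c\succ b$. A ranking is *compatible* with $\succ$ if it places $a$ before $b$ whenever $a\succ b$. A compatible ranking of $A$ itself is a *linear extension*. A *bump* of a linear extension is a pair of consecutive items that are comparable. Every bump is a cover.

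**The Repeated Insertion Model.** The model $\mathsf{RIM}(\boldsymbol\sigma,\Pi)$ has a reference ranking $\boldsymbol\sigma=\langle\sigma_1,\dots,\sigma_m\rangle$. It builds a list in $m$ independent steps. Step $t$ inserts $\sigma_t$ at position $j\in[1,t]$ with probability $\Pi(t,j)$, and adds one to every old position that is at least $j$. We call $\Pi(t,\cdot)$ the $t$-th *row*. The probability of $\succ$ is

$$\Phi(\Pi)=\sum_{(j_1,\dots,j_m)}\ \prod_{t=1}^m\Pi(t,j_t),\tag{1}$$

where the sum ranges over the insertion sequences that produce a compatible ranking. We also regard $\Phi$ as a polynomial with integer coefficients.

**Patterns.** A *pattern* $P$ is a poset $(A,\succ)$ together with a linear *reference order* on $A$, which need not be compatible with $\succ$. We put $k=|A|$. An *instance* of $P$ is a RIM whose reference ranking contains $A$ in the reference order. Its other items are *free*.

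A *cut* $(E,L)$ splits the reference order into a prefix $E$ of *early* items and a suffix $L$ of *late* items. A *crossing pair* consists of an early item and a late item that are comparable. The *cover width* $\mathsf{cw}(P)$ is the maximum, over all cuts, of the number of early items $a$ that belong to a crossing pair $\{a,b\}$ with no early item strictly between $a$ and $b$ in $\succ$.

**Complexity.** An *arithmetic algorithm* receives $P$ and $\boldsymbol\sigma$, and builds a circuit that computes $\Phi(\Pi)$ for every insertion function $\Pi$. The circuit applies $+$, $-$ and $\times$ to the entries of $\Pi$ and the constants 0 and 1. The *cost* is the time needed to build it on a word RAM, which also bounds the number of gates. RIMDP is an arithmetic algorithm. All algorithms in this paper are deterministic.

ETH asserts that for some $\delta>0$, 3-SAT on $n$ variables cannot be solved in time $O(2^{\delta n})$. SETH asserts that for every $\delta>0$ there is an $\ell$ such that $\ell$-SAT cannot be solved in time $O(2^{(1-\delta)n})$ (Impagliazzo and Paturi 2001).

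## Exact Algorithm for Bounded Bump Width

**Definition 1 (Bump Width).** *The* bump width $\mathsf{bw}(P)$ *is the largest $r$ such that, for some cut, some linear extension of $(A,\succ)$ has $r$ pairwise disjoint crossing bumps.*

The early ends of disjoint crossing bumps are distinct, and the cover width counts each of them. Hence

$$\mathsf{bw}(P)\le\min\{\mathsf{cw}(P),\lfloor k/2\rfloor\}.$$

**Example 1.** Let $A$ be split into $h$ groups, where each item is preferred to exactly the items of the later groups. Every linear extension has exactly $h-1$ bumps, so $\mathsf{bw}\le h-1$ for every reference order. Now take two groups of $n$ items, with the first group first in the reference order. Then $\mathsf{cw}=n$ and $\mathsf{bw}=1$.

**Example 2.** Take the chain $a_1\succ b_1\succ a_1'\succ\dots\succ a_n\succ b_n\succ a_n'$ with reference order $a_1,a_1',\dots,a_n,a_n',b_1,\dots,b_n$. Here $\mathsf{cw}=2n$ and $\mathsf{bw}=n$. The positions of both $a_s$ and $a_s'$ restrict where $b_s$ may go. However, "between $a_s$ and $a_s'$" is "before $a_s'$" minus "before $a_s$", and each of these events involves only one position. Our algorithm applies such subtractions systematically.

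The following lemma is our tool for finding bumps.

**Lemma 1.** *Fix a cut, and let $c_1\succ c_1',\dots,c_r\succ c_r'$ be disjoint crossing pairs. Suppose that no item of a later pair in this list is preferred to an item of an earlier pair. Then $\mathsf{bw}(P)\ge r$.*

*Proof.* The sequence $c_1,c_1',\dots,c_r,c_r'$ is a linear extension of the poset induced on its items. It is therefore a subsequence of a linear extension $\lambda$ of $A$. Let $B_s$ be the segment of $\lambda$ from $c_s$ to $c_s'$. These segments are disjoint.

A chain of covers from $c_s$ to $c_s'$ lies in $B_s$ and contains a crossing cover $c\succ c'$. Let $G=\{z\in B_s: z\succ c',\ z\ne c\}$. Because $c\succ c'$ is a cover, each of $G$, $G\cup\{c\}$ and $G\cup\{c,c'\}$ contains every item of $B_s$ that is preferred to one of its members. Reorder $B_s$ as $G$, then $c$, then $c'$, then the rest, keeping the order of $\lambda$ within the first and last groups. The result is a linear extension with a crossing bump inside $B_s$. Do this for every $s$. ∎

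Conversely, disjoint crossing bumps, listed in order, satisfy the hypothesis of Lemma 1. We can therefore find $w=\mathsf{bw}(P)$ in time $k^{O(w)}$ by trying all cuts and all $2r$-tuples for $r=1,\dots,w+1$. The lemma also shows that $w\ge1$ unless $\succ$ is empty. For the rest of this section we fix an instance with $w\geq 1$.

### States

Let $E_t=A\cap\{\sigma_1,\dots,\sigma_t\}$ and $L_t=A\setminus E_t$. A *state* at time $t$ is a map $x:E_t\to[0,t]$ such that $a\succ a'$ implies $x(a)\le x(a')$. Unlike a placement in a real ranking, a state may put several items at one position, and it may use position 0. The *levels* of $x$ are its distinct nonzero values. A state is *basic* if it has at most $w$ levels.

Let $x$ be a state at time $t-1$ and let $j\in[1,t]$. Define $x^{+j}$ by adding one to every value that is at least $j$, and setting $x^{+j}(\sigma_t)=j$ if $\sigma_t\in A$. Call $j$ *admissible* if, for all $a\in E_{t-1}$,

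$$a\succ\sigma_t\ \Rightarrow\ x(a)<j,\qquad \sigma_t\succ a\ \Rightarrow\ x(a)\ge j.$$

In that case $x^{+j}$ is a state at time $t$. Put $H_m(x)=1$ and

$$H_{t-1}(x)=\sum_{j\text{ admissible}}\Pi(t,j)\,H_t(x^{+j}).\tag{2}$$

Starting from the empty state, this recursion follows the true positions and checks each relation when its second item arrives. Thus $H_0(\emptyset)=\Phi(\Pi)$.

We also need a description of $H_t$ on arbitrary states. Apply an insertion sequence $J=(j_{t+1},\dots,j_m)$ to a list of $t$ placeholders, and let $\Pi(J)=\prod_{i>t}\Pi(i,j_i)$. For $b\in L_t$, let $y_J(b)$ be the number of placeholders that end up before $b$. Call $J$ *good* if it orders $L_t$ compatibly with $\succ$. For $a\in E_t$, let $g_{J,a}(z)$ be the indicator of the condition that, for all $b\in L_t$,

$$a\succ b\ \Rightarrow\ z\le y_J(b),\qquad b\succ a\ \Rightarrow\ z>y_J(b).$$

Then

$$H_t(x)=\sum_{J\text{ good}}\Pi(J)\prod_{a\in E_t}g_{J,a}(x(a)).\tag{3}$$

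To see this, attach $a$ to placeholder number $x(a)$, with a virtual placeholder 0 ahead of the list. Recursion (2) follows the position of that placeholder. Later insertions never change a relative order, and placeholder $z$ precedes $b$ exactly when $z\le y_J(b)$.

### Eliminating a Level

Suppose that $x$ has exactly $w+1$ levels $z_1<\dots<z_{w+1}$, and put $z_0=0$. For $S\subseteq[1,w+1]$, obtain $x_S$ from $x$ by replacing the value $z_s$ with $z_{s-1}$, simultaneously for all $s\in S$. This replacement is weakly increasing, so $x_S$ is a state. If $S\ne\emptyset$, then the level $z_{\max S}$ disappears and $x_S$ is basic.

**Lemma 2.** *If a state $x$ at time $t$ has exactly $w+1$ levels, then*

$$H_t(x)=\sum_{\emptyset\ne S\subseteq[1,w+1]}(-1)^{|S|+1}H_t(x_S).$$

*Proof.* Fix a good $J$. Let $C_s=x^{-1}(z_s)$ and $G_s(z)=\prod_{a\in C_s}g_{J,a}(z)$. By (3), the coefficient of $\Pi(J)$ in $\sum_S(-1)^{|S|}H_t(x_S)$ is

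$$G_0(0)\prod_{s=1}^{w+1}\bigl(G_s(z_s)-G_s(z_{s-1})\bigr).$$

We show that this coefficient is zero. Suppose otherwise. Then $G_0(0)=1$, and for each $s\geq1$ exactly one of $G_s(z_s)$ and $G_s(z_{s-1})$ equals 1. So there is a set $S$ with $g_{J,a}(x_S(a))=1$ for all $a\in E_t$.

Let $W_s=\{b\in L_t: z_{s-1}\le y_J(b)<z_s\}$. For $b\notin W_s$, the statement $z\le y_J(b)$ has the same truth value at $z=z_{s-1}$ and at $z=z_s$. Since $G_s$ differs at these two points, some item of $C_s$ is comparable to some item of $W_s$. This gives $w+1$ disjoint crossing pairs for the cut $(E_t,L_t)$.

Let $s<s'$. No item of $C_{s'}\cup W_{s'}$ is preferred to an item of $C_s\cup W_s$:

- For two early items, this holds because $x$ is a state.
- For two late items, it holds because $J$ is good and places $W_s$ before $W_{s'}$.
- If $a\in C_{s'}$ and $b\in W_s$, then $x_S(a)\ge z_s>y_J(b)$, which excludes $a\succ b$.
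- If $b\in W_{s'}$ and $a\in C_s$, then $x_S(a)\le z_s\le y_J(b)$, which excludes $b\succ a$.

Lemma 1 now gives $\mathsf{bw}(P)\ge w+1$, a contradiction. ∎

### Merging States

The number of basic states may still be exponential in $k$. The *signature* of a state $x$ lists, for each $b\in L_t$, the two numbers

$$\mathrm{lo}_x(b)=\max\{x(a):a\in E_t,\ a\succ b\},\qquad \mathrm{hi}_x(b)=\min\{x(a):a\in E_t,\ b\succ a\},$$

where $\max\emptyset=0$ and $\min\emptyset=t+1$. The product in (3) equals 1 exactly when $\mathrm{lo}_x(b)\le y_J(b)<\mathrm{hi}_x(b)$ for all $b$. Hence $H_t(x)$ depends only on the signature of $x$.

**Lemma 3.** *At any time, the basic states have at most $N=(m+1)^w(k+1)^{2w}(w+1)^{2w}$ signatures.*

*Proof.* Given $x$, choose a linear extension $\pi$ of $E_t$ along which $x$ is nondecreasing. Let each $b\in L_t$ mark the last item $a$ of $\pi$ with $a\succ b$, if there is one. List the marked items as $a_1,\dots,a_r$ in the order of $\pi$, and choose an item $b_s$ that marks $a_s$. The $b_s$ are distinct.

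For $s<s'$, the relation $a_{s'}\succ a_s$ would contradict the choice of $\pi$, and $a_{s'}\succ b_s$ would contradict the marking. The relations $b_{s'}\succ a_s$ and $b_{s'}\succ b_s$ would imply one of these by transitivity. So $r\le w$ by Lemma 1.

The marked items and their values determine $\mathrm{lo}_x$. Symmetrically, at most $w$ items and their values determine $\mathrm{hi}_x$. The signature of a basic state is thus specified by at most $w$ levels, at most $2w$ items, and the choice of a level or 0 for each of these items. ∎

Figure 1 gives the resulting algorithm. Its tables hold basic states with coefficients, which may be negative.

```
Algorithm BumpDP(P, σ, Π)
 1: w := bw(P);  Table[0] := {(empty state, 1)}
 2: for t = 1, ..., m do
 3:   U := empty list
 4:   for all (x, q) in Table[t-1] do
 5:     if σ_t is free then
 6:       for each maximal interval I of [1,t] on which x^{+j} is constant do
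 7:         append (that state, q · Σ_{j in I} Π(t,j)) to U
 8:     else for each admissible j do
 9:       x' := x^{+j}
10:       if x' is basic then append (x', q · Π(t,j)) to U
11:       else for each nonempty S ⊆ [1,w+1] do
12:         append (x'_S, (-1)^{|S|+1} · q · Π(t,j)) to U
13:   Table[t] := U, keeping one state per signature and adding coefficients
14: return the sum of the coefficients in Table[m]
```

*Figure 1: Computing the probability of a pattern.*

**Theorem 1.** *On patterns with $k$ items and bump width $w\ge1$, BumpDP is an arithmetic algorithm of cost $k^{O(w)}m^{w+1}$. On rational inputs, its numbers have bit length polynomial in the input length.*

*Proof.* By (2), Lemma 2, and the fact that $H_t$ depends only on signatures, every iteration preserves the identity

$$\Phi(\Pi)=\sum_{(x,q)\in\mathrm{Table}[t]}q\,H_t(x).\tag{4}$$

Since $H_m=1$, the output is correct.

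All stored states are basic, so each table has at most $N=k^{O(w)}m^w$ entries. A free item produces at most $(w+1)N$ list entries, and the interval sums come from $O(m^2)$ precomputed prefix sums. Each of the $k$ other items produces at most $2^{w+1}mN$ entries. A signature takes $O(k^2)$ time to compute, and radix sorting groups equal signatures in time $O(k(|U|+m))$. Summing these costs gives the bound.

Finally, the absolute values of the coefficients in a table sum to at most $2^{(w+1)k}$. The product of common denominators of the rows of $\Pi$ is a common denominator for all of them. ∎

In particular, every fixed pattern with $k\ge2$ items has cost $O(m^{\lfloor k/2\rfloor+1})$.

## Lower Bounds for Every Pattern

Fix a cut $(E,L)$ and a linear extension $\lambda$ with $r$ disjoint crossing bumps $\{a_s,b_s\}$, where $a_s\in E$ and $b_s\in L$. Either item of a bump may be the preferred one. Unless stated otherwise, $r=w=\mathsf{bw}(P)$.

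### The Size of the Table

At each time $t$, both RIMDP and BumpDP express the answer in the form (4). Each term multiplies a function of the first $t$ rows by a function of the remaining rows. Every such expression needs $\Omega(m^w)$ terms.

**Theorem 2.** *For every pattern of bump width $w\ge1$ and every $n\ge1$, there are a reference ranking with $m=wn+k$ items and a time $t$ with the following property. Suppose that $\Phi(\Pi)=\sum_{i=1}^{N'}f_ig_i$ for all insertion functions $\Pi$, where the real functions $f_i$ depend only on the first $t$ rows and the $g_i$ only on the other rows. Then $N'\ge(n+1)^w$.*

*Proof.* Put $wn$ free items before $A$ in the reference ranking, and let $t=wn+|E|$. For $\alpha\in[0,n]^w$, define a ranking $\tau_\alpha$ of the first $t$ items as follows. Restrict $\lambda$ to $E$, and replace each $a_s$ by a run of $\alpha_s$ free items, then $a_s$, then $n-\alpha_s$ free items.

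Let $J_\beta$ be an insertion sequence that completes $\tau_\beta$ to a ranking agreeing with $\lambda$, with each $b_s$ adjacent to $a_s$ and all other late items outside the runs. Apply $J_\beta$ to $\tau_\alpha$. Only the $w$ bumps can be violated. The $s$-th bump is satisfied exactly when $\alpha_s\le\beta_s$ if $a_s\succ b_s$, and exactly when $\alpha_s\ge\beta_s$ otherwise.

The values of $\Phi$ on these deterministic models form a matrix indexed by $(\alpha,\beta)$. It is a Kronecker product of $w$ triangular matrices of order $n+1$ with unit diagonal, so its rank is $(n+1)^w$. The assumed expression bounds the rank by $N'$. ∎

### The Running Time

The main result of this section does not restrict how an algorithm is organized.

**Theorem 3.** *Let $P$ be any fixed pattern, let $w=\mathsf{bw}(P)$, and let $\varepsilon>0$.*

1. *If $w=1$, every arithmetic algorithm for $P$ has cost $\Omega(m^2)$.*
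2. *If $w\ge2$ and SETH holds, no arithmetic algorithm for $P$ has cost $O(m^{w+1-\varepsilon})$. Nor does any other algorithm compute the exact probability in this time, even when the entries of $\Pi$ are positive rationals of $O(\log m)$ bits and the model is within total variation distance $1/m$ of uniform.*

For vectors in $\{0,1\}^d$, write $\langle v_0,\dots,v_r\rangle=\sum_{e=1}^d\prod_{s=0}^rv_s[e]$, and call the tuple *orthogonal* if this number is zero. Given lists $V_0,\dots,V_r$ of $M$ vectors each, let $\nu$ count the tuples in $V_1\times\dots\times V_r$ that no $v_0\in V_0$ completes to an orthogonal tuple. Repeated list entries are counted separately. For a prime $p>d$, Fermat's little theorem gives

$$\nu\equiv\sum_{v_1,\dots,v_r}\ \prod_{v_0\in V_0}\langle v_0,\dots,v_r\rangle^{p-1}\pmod p.\tag{5}$$

We make the insertion process evaluate (5), with the position of $a_s$ storing $v_s$.

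**Lemma 4.** *Suppose we are given $P$, a cut, a linear extension with $r\ge1$ disjoint crossing bumps, lists $V_0,\dots,V_r$, and a prime $p>(r+2)d$. With $O(m^2)$ word and field operations, we can construct a reference ranking for $P$ with $p\le m=O(k^3dpM)$ items, and an array $\Pi$ over $\mathbb F_p$ with all row sums 1, such that $\Phi(\Pi)=\nu$ in $\mathbb F_p$.*

*Proof.* We speak of weights in place of probabilities. The weight of an event is the sum, over its insertion sequences, of the products of the corresponding entries of $\Pi$. Since rows sum to 1, weights can be computed step by step just as probabilities are.

*Step 1: nonzero factors.* Let $D=(r+2)d-1$. Lagrange interpolation for the coefficient of $z^{r+1}$ gives

$$\prod_{s=0}^rv_s[e]=\sum_{z=0}^{r+1}\frac{(-1)^{r+1-z}}{z!\,(r+1-z)!}\prod_{s=0}^r(1+z\,v_s[e]).$$

Every coefficient and every factor on the right is nonzero in $\mathbb F_p$. So are the numbers $\omega_h=\binom Dh2^{-D}$ for $h\in[0,D]$. Sum over $e$, and number the $D+1$ pairs $(e,z)$ by $h$. For each fixed $v_0$ we obtain

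$$\langle v_0,\dots,v_r\rangle=\sum_{h=0}^D\omega_h\prod_{s=1}^rf_{s,h}(v_s),\tag{6}$$

where no $f_{s,h}$ takes the value zero. Here $f_{1,h}$ absorbs the interpolation coefficient, the factor of $v_0$, and $\omega_h^{-1}$.

*Step 2: zones.* Put

$$B=2D+2,\qquad T=M(p-1)\bigl(D+r(2D+1)\bigr),\qquad \Lambda=MB+T+k+2.$$

The reference ranking consists of $k\Lambda$ free items, then $E$, then $T$ free *working items*, then $L$. This gives the stated bounds on $m$. Each of the first $k\Lambda$ items is inserted at position 1.

Treat each chosen bump as one *unit*, and every other item of $A$ as a unit by itself. The $i$-th unit of $\lambda$ receives the *zone* of positions $[(i-1)\Lambda+1,\,i\Lambda]$. An item of $A$ outside the chosen bumps is inserted at the first position of its zone.

For each $s$ we maintain a position $o_s$, the *origin*, which depends only on the time. When $a_s$ is inserted, $o_s$ is the first position of its zone, and afterwards it grows by at most one per step. The items $a_s$ and $b_s$ will be inserted only at positions in $[o_s,o_s+MB]$. Only $T+k$ steps follow the initial free items, and each increases a position by at most one. Hence, in every insertion sequence of nonzero weight, every item of $A$ stays in its zone. All relations between different units therefore hold, and $\Phi(\Pi)$ is the weight of the event that the $r$ chosen bumps are satisfied.

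The *cell* of $a_s$ is its position minus $o_s$. Divide the cells $[0,MB-1]$ into $M$ consecutive blocks of length $B$, one for each entry of $V_s$. Within a block, offset 0 is *dead* and offset $D+1$ is *live*. Insert $a_s$ with weight 1 at each live cell, and with weight $1-M$ at cell 0.

Except for the shared steps defined next, each row after the initial free items is supported within one zone. Such an insertion shifts all items in later zones and none in earlier zones. We accompany it by incrementing the origins of the later zones, so it changes no cell outside its own zone.

*Step 3: two operations.* A *shared step* inserts a working item at the first or the last position of the whole list, each with weight $1/2$, and changes no origin. Either all $r$ cells increase by one, or none changes.

For a function $u:[0,MB-1]\to\mathbb F_p$, set $u(-1)=0$ and $u(MB)=1$. Let $R(s,u)$ be the row that gives position $o_s+c$ the weight $u(c)-u(c-1)$ for $c\in[0,MB]$, and gives other positions weight zero. Its entries sum to 1. If $a_s$ is in cell $c\in[0,MB-1]$, the new item lands before $a_s$ with total weight $u(c)$.

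A *move* on $s$ with function $\theta$ inserts a working item with row $R(s,1-\theta)$ and increments $o_s$. It takes $a_s$ from cell $c$ to cell $c-1$ with weight $\theta(c)$, and leaves it in cell $c$ with weight $1-\theta(c)$.

*Step 4: a round.* Call the process *clean* if every tuple of cells with nonzero total weight consists of dead and live cells only. Let $W(v_1,\dots,v_r)$ be the weight of the event that every $a_s$ is in the live cell of the block of $v_s$. After $E$ has been inserted, the process is clean and $W$ is identically 1.

A *round* for $v_0$ starts with $D$ shared steps. With weight $\omega_h$, they increase all cells by $h$. An item that was dead is now at offset $h\le D$, and one that was live is at offset $D+1+h$ of the same block.

Next, for each $s$, perform $2D+1$ moves on $s$, numbered $i=0,\dots,2D$. In the block of $v$, move $i$ uses $\theta=0$ at offset 0, $\theta=1-\gamma_i$ at offset $D+1$, and $\theta=1$ elsewhere. Here

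$$\gamma_i=f_{s,i}(v)/f_{s,i+1}(v),\qquad\text{with } f_{s,i}=1\text{ for } i>D.$$

An item that starts at an offset at most $D$ slides to offset 0 and stays there. An item that starts at offset $D+1+h$ reaches the live cell just before move $h$. It remains there to the end with weight $\gamma_h\cdots\gamma_{2D}=f_{s,h}(v)$. Otherwise it leaves during some move $i\le D$, and the next $D$ moves carry it to offset 0.

Moves on different $s$ use different working items, so for each $h$ their weights multiply. Thus a round keeps the process clean, and never revives a dead item. By (6), it multiplies $W(v_1,\dots,v_r)$ by $\langle v_0,\dots,v_r\rangle$. Perform $p-1$ rounds for every $v_0\in V_0$. This uses exactly $T$ working items.

*Step 5: reading the result.* Let $\chi$ be the indicator of the live cells. Insert $b_s$ with row $R(s,\chi)$ if $b_s\succ a_s$, and with row $R(s,1-\chi)$ otherwise. If $a_s$ is in cell $c$, its bump is then satisfied with weight $\chi(c)$. Therefore $\Phi(\Pi)=\sum W(v_1,\dots,v_r)$, which equals $\nu$ by (5).

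After the coefficients of Step 1 have been tabulated, each row can be written with $O(m)$ operations. ∎

**Lemma 5.** *Let $\Pi$ be an array over $\mathbb F_p$ with row sums 1, where $p\le m$. In time $m^2\log^{O(1)}m$ we can construct an insertion function $\Pi'$ with positive $O(\log m)$-bit rational entries such that the fraction $\Phi(\Pi')$ has residue $\Phi(\Pi)$ modulo $p$. The resulting model is within total variation distance $1/m$ of uniform.*

*Proof.* Represent $\Pi(t,j)$ by an integer $n_{t,j}\in[m^2p+1,\,m^2p+p]$. Put $Q_t=\sum_jn_{t,j}$ and $\Pi'(t,j)=n_{t,j}/Q_t$. Since $Q_t\equiv1\pmod p$, the claim about the residue follows from (1). Any two entries of a row have ratio at most $1+m^{-2}$, so each row is within total variation distance $m^{-2}$ of uniform. The distance between the two product distributions is at most the sum over the $m$ rows. ∎

The lists contain an orthogonal tuple exactly when the integer $M^r-\nu\in[0,M^r]$ is nonzero. It suffices to test this modulo the first $\lfloor r\log_2M\rfloor+1$ primes above $(r+2)d$, since their product exceeds $M^r$. By Chebyshev's bound, these primes are polynomial in $r$, $d$ and $\log M$. Hence, for $M\geq2$, *orthogonality reduces to $O(r\log M)$ instances of $P$, each with*

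$$m\le M\cdot(kd\log M)^{O(1)}.\tag{7}$$

*Proof of Theorem 3.* We begin with part 2, and may assume $\varepsilon\le1$. Take an $\ell$-CNF formula with $n$ variables and $d=O(n^\ell)$ clauses. After padding, split the variables into $w+1$ equal groups. For each assignment to group $s$, put into $V_s$ the indicator vector of the clauses that it does not satisfy. Then $M=2^{n/(w+1)}$, and the orthogonal tuples are exactly the satisfying assignments.

Suppose that the exact probability can be computed in time $O(m^{w+1-\varepsilon})$. Reducing the returned fraction and taking its residue is quasi-linear in its length. Since $w+1-\varepsilon\ge2$, constructing the instances also fits within this time, up to logarithmic factors. By (7), we decide satisfiability in time

$$2^{(1-\varepsilon/(w+1))n}\,n^{O(1)}.$$

The saving in the exponent does not depend on $\ell$, which contradicts SETH.

Now suppose that an arithmetic algorithm has this cost. Substitute $\Pi(t,t)=1-\sum_{j<t}\Pi(t,j)$ in its circuit and in $\Phi$. The two integer polynomials agree on a nonempty open set, so they are identical. The circuit is therefore also correct over $\mathbb F_p$ on arrays with row sums 1. Evaluating it on the arrays of Lemma 4 gives the same contradiction.

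For part 1, take a reference ranking of $n$ free items, then $E$, then $n$ or $n+1$ free items, then $L$. Choose a free item $\sigma_t$ of the second group and a number $h\in[0,n]$. Form a ranking that starts with $h$ items of the first group and continues with $\lambda$. Put $\sigma_t$ next to $b_1$, on the side opposite to $a_1$, and put the remaining free items last.

This ranking is compatible, and exchanging $a_1$ with $\sigma_t$ makes it incompatible. The two insertion sequences differ only at step $t$, where they use adjacent positions $j$ and $j+1$. So the circuit must read $\Pi(t,j)$ or $\Pi(t,j+1)$. As $h$ varies, $j$ takes $n+1$ consecutive values. The circuit thus reads at least $n/2$ entries in each of $n$ rows. ∎

## Classes of Posets Over RIM

For a class $\mathcal C$ of patterns, let $\mathrm{Inference}(\mathcal C)$ be the problem of computing the exact probability, given $P\in\mathcal C$ and an instance of $P$ with rational entries. Let $|I|$ denote the input length. We do not require $\mathcal C$ to be closed under taking subposets.

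**Theorem 4.** *If $\mathcal C$ has bounded bump width, then $\mathrm{Inference}(\mathcal C)$ is solvable in polynomial time. Otherwise the following hold.*

1. *Under ETH, it has no algorithm with running time $f(P)\,|I|^{o(\mathsf{bw}(P))}$, for any function $f$. In particular, it has no polynomial-time algorithm.*
2. *If $\mathcal C$ is recursively enumerable, it is W[2]-hard under fixed-parameter Turing reductions, with parameter $k$.*

*Proof.* The bounded case follows from Theorem 1.

For part 1, suppose that the running time is $f(P)|I|^{g(w)}$ with $g(w)=o(w)$. Fix $P\in\mathcal C$ of bump width $w\geq2$, and apply the reduction of Theorem 3 to 3-SAT. Since $|I|=O(m^3)$, we solve 3-SAT in time

$$2^{\,n\max\{2,\,3g(w)\}/(w+1)}\,n^{O(1)}.$$

As $w$ can be arbitrarily large, this contradicts ETH.

For part 2, we reduce from the W[2]-complete problem of deciding whether a graph has a dominating set of size at most $\kappa$ (see Flum and Grohe 2006). We may assume $\kappa\ge2$. Enumerate $\mathcal C$ until a pattern with $r=\kappa-1$ disjoint crossing bumps appears. Its size, and the time needed to find it, are computable functions of $\kappa$. Let each of $V_0,\dots,V_r$ list the indicator vectors of the complements of the closed neighborhoods. A tuple is orthogonal exactly when its vertices dominate the graph, so (7) gives the required reduction. ∎

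Since $\mathsf{cw}\le k$, part 2 answers the question of Kenig et al. (2018): inference over RIM is not fixed-parameter tractable in the cover width unless FPT = W[2]. Example 1 shows that bounded cover width is nevertheless unnecessary for tractability.

**Example 3.** Consider the tree with relations $c\succ a_s\succ b_s$ for $s\in[1,n]$, and reference order $c,a_1,\dots,a_n,b_1,\dots,b_n$. It is series-parallel, its cover graph is a polytree, and all its relations agree with the reference order. Its bump width is $n$. Under SETH its optimal arithmetic exponent over RIM is therefore $n+1$, although its linear extensions are easy to count.

## Conclusions and Future Work

We have shown that, under SETH, the arithmetic complexity of exact inference over general RIMs has exponent $\mathsf{bw}(P)+1$ for every fixed pattern with at least one relation. Beyond $\mathsf{bw}(P)$ positions, the dependence on the past can be removed by subtraction. Each of $\mathsf{bw}(P)$ disjoint crossing bumps, on the other hand, can be made to store a position.

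Several questions remain. When each row has a common denominator of $O(\log m)$ bits, the numbers in BumpDP have $O(m\log m)$ bits for a fixed pattern. Our upper and lower bounds on *bit* complexity therefore differ by a factor of about $m$. Free items are essential to the lower bounds, since the probability of a complete ranking is a single product whatever its bump width. A classification for instances with few free items would need another parameter. Finally, we have not implemented BumpDP, and its subtractions may require care in floating-point arithmetic.
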